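# A cubic ensemble-size law for information transfer under additive inflation: linear models and Lorenz 96 equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the perturbed-observation ensemble Kalman filter with additive covariance inflation when part of the state is observed at intervals $\tau$. Unstable unobserved components can be controlled only through the ensemble cross-covariance. We ask how many members this takes when $\tau$ is small and the ratio of the inflation to the noise level is fixed. For linear models that satisfy observability, controllability and hyperbolicity conditions and have an unstable unobserved block, the answer is of order $\tau^{-3}$. With fewer than $c\tau^{-3}$ members, the mean squared error grows exponentially. With more than $C\tau^{-3}$ members and a nondegenerate initial ensemble, it stays bounded. The conditions hold for the Lorenz 96 model with forcing $8$ and every other site observed, linearized at its uniform state. For the nonlinear model, we deduce that fewer than $c\tau^{-3}$ members cannot give a long-time error bound proportional to the noise variance at that state.

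## 1. Introduction

We study the filtering of an unstable dynamical system from noisy observations of some of its components. The ensemble Kalman filter (EnKF) corrects the other components by regressing them on the observed ones over an ensemble of $m$ forecasts. We focus on the perturbed observation (PO) method [2] with additive inflation, in which the forecast covariance $\widehat P_n$ is replaced by $\widehat P_n+\alpha^2I$ in the gain. This is also the simplest hybrid of the EnKF and 3DVar [3].

Inflation is the standard route to uniform-in-time error bounds. It gives such bounds for full observations [4], and for partial observations under which the dynamics contracts the unobserved error [5, 6, 7]. For the Lorenz 96 model with two of every three sites observed, Takeda [1] bounds the error of the PO method for small $\tau$ and large $\alpha$, assuming a bounded ensemble. His bounds hold both with and without a projection that deletes the observed–unobserved cross-covariance. With every other site observed, he finds numerically that the cross-covariance improves the accuracy, and he leaves the analysis of that case open.

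For linear models, time-uniform results that do not require such contraction have appeared recently. Del Moral, Nasri and Rémillard [8] treat the PO method with nondegenerate model noise once the ensemble size exceeds the dimension. Cheng, Sanz-Alonso and Waniorek [9] treat uninflated square-root filters for hyperbolic, detectable, deterministic dynamics, with a size governed by an effective rank and the number of unstable directions. Neither threshold involves the observation interval. It is well known that sampling error biases the ensemble spread downward [10, 11], and Kelly, Majda and Tong [12] proved divergence for a specially constructed nonlinear model. We know of no result that determines the ensemble size needed by the additively inflated filter when the cross-covariance is indispensable.

The aim of this study is to find that size for frequent observations. Let $r$ be the noise level, and keep $\alpha/r$ fixed. Our contributions are as follows.

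1. For the Lorenz 96 model, with any observed sites and along any trajectory, the unobserved spread collapses to $O(m\tau r)$ when $m\tau$ is small. This holds up to an exit time from a bounded set (Theorem 3.1).
2. For linear models under Assumption 2.1, which includes instability of the unobserved block, the critical size is of order $\tau^{-3}$. The mean squared error grows exponentially if $m\le c_*\tau^{-3}$ (Theorem 3.3). It is bounded if $m\ge C_*\tau^{-3}$ and the initial ensemble is nondegenerate (Theorem 3.9). With the projection, it grows for every $m$.
3. For the nonlinear Lorenz 96 model with every other site observed, an $O(r^2)$ bound as in [1] fails for $m\le c_*\tau^{-3}$ at the uniform state with forcing $8$. It also fails on an open set of true initial states for forcing slightly below $-1$ (Corollary 3.8 and Section 4).

The exponent has a simple heuristic explanation. In units of $r^2$, the unobserved variance must be of order $1/\tau$ to stabilize the error. Spurious correlations remove a fraction of order $1/m$ of it at each step. The perturbations replenish it by only $O(\tau^2)$ per step, since consecutive updates nearly cancel. The error decays only if the supply $\tau^2$ exceeds the loss $1/(m\tau)$.

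Section 2 describes the models and the algorithm. Section 3 contains the results, Section 4 verifies their assumptions for the Lorenz 96 model, and Section 5 discusses limitations. The lemmas are proved in the appendices.

## 2. Data assimilation problem and algorithm

### 2.1. Notations

We write $|\cdot|$ for the Euclidean and operator norms, $|\cdot|_F$ for the Frobenius norm, and $\preceq$ for the order of symmetric matrices. Positive constants $c,C$ may change from line to line. They may depend on the model, the observed sites, the ratio $a=\alpha/r$ and the constants fixed in a statement. They do not depend on $\tau,m,n,r$ or the initial ensemble. The symbol $o(1)$ refers to $\tau\to0$, with the same uniformity. We put $n_1=\lceil1/\tau\rceil$.

### 2.2. State space model

The true state is $u_n=\Psi(u_{n-1})\in\mathbb R^J$. Here $\Psi$ is the time-$\tau$ map either of the Lorenz 96 model [13]

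$$\frac{du^j}{dt}=(u^{j+1}-u^{j-2})u^{j-1}-u^j+F,\qquad j\in\mathbb Z/J\mathbb Z,\quad J\ge4,\tag{2.1}$$

or of a linear model $du/dt=Lu$. In the linear case, $\Psi=A:=e^{\tau L}$. For (2.1), the centered ball $\mathcal B(\rho)$ is forward invariant when $\rho\ge\sqrt{2J}|F|$.

We observe $N_y<J$ components,

$$y_n=Hu_n+\xi_n,\qquad \xi_n\overset{\rm i.i.d.}{\sim}\mathcal N(0,r^2I).$$

We list the observed components first, so that

$$H=(I\ \ 0),\qquad \Pi=H^\top H,\qquad L=\begin{pmatrix}L_{11}&L_{12}\\L_{21}&L_{22}\end{pmatrix}.$$

**Assumption 2.1.**

- **(A1)** The pair $(L,H)$ is observable, and the pair $(L,H^\top)$ is controllable.
- **(A2)** The block $L_{22}$ has no eigenvalue on the imaginary axis and has one with positive real part.
- **(A3)** The matrix $L$ has no eigenvalue on the imaginary axis.

Condition (A2) says that the unobserved error grows even if the observed components are known exactly.

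### 2.3. The ensemble Kalman filter

**Definition 2.2.** Let $m\ge2$ and $\alpha>0$. The initial forecast ensemble $(\hat v_0^{(i)})_{i=1}^m$ is independent of all noises. Given the forecast ensemble at time $n$, with unbiased covariance $\widehat P_n$, the PO method sets

$$v_n^{(i)}=\hat v_n^{(i)}+K_n\big(y_n+\xi_n^{(i)}-H\hat v_n^{(i)}\big),\qquad \hat v_{n+1}^{(i)}=\Psi(v_n^{(i)}),$$

$$K_n=\widehat P_n^\alpha H^\top(H\widehat P_n^\alpha H^\top+r^2I)^{-1}.$$

The $\xi_n^{(i)}$ are further independent $\mathcal N(0,r^2I)$ vectors. The *non-projected* method uses $\widehat P_n^\alpha=\widehat P_n+\alpha^2I$. The *projected* method uses $\widehat P_n^\alpha=\Pi(\widehat P_n+\alpha^2I)\Pi$. We call the limiting choice $K_n=H^\top$ *direct insertion*.

These are the two methods of [1]. Unless stated otherwise, we use the non-projected one. The error is measured by

$$\mathrm{MSE}_n=\frac1m\sum_{i=1}^m\mathbb E|v_n^{(i)}-u_n|^2.$$

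## 3. Error analysis

Put $N=m-1$ and $s=1+a^2$. Choose $U\in\mathbb R^{m\times N}$ with orthonormal columns orthogonal to $(1,\dots,1)^\top$, and set

$$X_n=\begin{pmatrix}Y_n\\Z_n\end{pmatrix}=\frac{[\hat v_n^{(i)}]_i\,U}{r\sqrt N},\qquad \Xi_n=\frac{[\xi_n^{(i)}]_i\,U}{r\sqrt N}.$$

The blocks $Y_n$ and $Z_n$ are the observed and unobserved anomalies, and $\widehat P_n=r^2X_nX_n^\top$. The entries of $\Xi_n$ are independent $\mathcal N(0,1/N)$ variables, independent of the mean of the perturbations. Let $\mathcal F_n$ be generated by the initial ensemble and the noises before time $n$. We have

$$K_n=\begin{pmatrix}I-S_n\\ \Gamma_nS_n\end{pmatrix},\qquad S_n=(sI+Y_nY_n^\top)^{-1},\qquad \Gamma_n=Z_nY_n^\top.\tag{3.1}$$

Note that $|S_n|\le1/s$ and $|S_n^{1/2}Y_n|\le1$, so $|\Gamma_nS_n|\le|Z_n|$. The projection replaces $\Gamma_nS_n$ by $0$. The analysis anomalies $X_n^a=X_n+K_n(\Xi_n-Y_n)$ have the blocks

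$$Y_n^a=S_nY_n+(I-S_n)\Xi_n,\qquad Z_n^a=Z_n+\Gamma_nS_n(\Xi_n-Y_n).\tag{3.2}$$

### 3.1. Collapse of the unobserved spread

The first result makes no assumption on the true trajectory or the observed sites.

**Theorem 3.1 (Collapse for small ensembles).** *Consider (2.1), and fix $a>0$ and $\rho\ge\sqrt{2J}|F|$. Let $n_*$ be the first $n$ such that $|Z_n|_F^2>1/\tau$ or some $v_{n-1}^{(i)}$ lies outside $\mathcal B(\rho)$. There are $c,C>0$ such that, if $m\tau\le c$, then*

$$\mathbb E\big[|Z_n|_F^2;\,n<n_*\big]\le2(1-c/m)^n\,\mathbb E|Z_0|_F^2+C(m\tau)^2.$$

Since $|\Gamma_nS_n|\le|Z_n|$, the same bound holds for the squared gain on the unobserved components. The condition $|Z_n|_F^2\le1/\tau$ is automatic inside $\mathcal B(\rho)$ when $\tau\le r^2/(2\rho^2)$.

The key is a drift inequality, which we also use for the linear model.

**Lemma 3.2.** *Fix $c_L,M>0$, and suppose that $|X_{n+1}-X_n^a|_F\le c_L\tau|X_n^a|_F$. Put $D_n=|\Gamma_nS_n^{1/2}|_F^2$ and $\Theta_n=|Z_n|_F^2-D_n/2$, so that $\frac12|Z_n|_F^2\le\Theta_n\le|Z_n|_F^2$. There are $c_1,c,C>0$ such that, if $N\tau\le c_1$, then*

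$$\mathbb E[\Theta_{n+1}\mid\mathcal F_n]\le(1-c/N)\Theta_n+CN\tau^2\qquad\text{on }\{|Z_n|_F^2\le M/\tau\}.\tag{3.3}$$

*Proof of Theorem 3.1.* The map $\Psi-\mathrm{id}$ is $c_L\tau$-Lipschitz on $\mathcal B(\rho)$. The squared Frobenius norm of an anomaly matrix is a multiple of the sum of the squared distances between members. Hence the hypothesis of Lemma 3.2 holds when the analysis ensemble lies in $\mathcal B(\rho)$. When it does not, replace $X_{n+1}$ by $X_n^a$. This changes nothing on $\{n+1<n_*\}$. Since $\Theta\ge0$, we obtain

$$\mathbb E[\Theta_{n+1};\,n+1<n_*]\le(1-c/N)\,\mathbb E[\Theta_n;\,n<n_*]+CN\tau^2.$$

Iteration gives the claim. ∎

### 3.2. Divergence below the cubic size

**Theorem 3.3 (Divergence).** *Consider the linear model under (A1) and (A2), and fix $a>0$. There are $\tau_0,c_*>0$ such that, for $\tau\le\tau_0$, $2\le m\le c_*\tau^{-3}$ and every initial ensemble,*

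$$\liminf_{n\to\infty}\frac1n\log\mathrm{MSE}_n>0.$$

*For the projected method and for direct insertion, this holds for every $m\ge2$.*

Let $re_n$ be the error of the forecast mean. Let $\Sigma_n$ be the conditional expectation of $e_ne_n^\top$ given the initial ensemble and all the $\Xi_j$. With $\Phi_n=A(I-K_nH)$, we have

$$X_{n+1}=\Phi_nX_n+AK_n\Xi_n,\qquad \Sigma_{n+1}=\Phi_n\Sigma_n\Phi_n^\top+(1+1/m)AK_nK_n^\top A^\top.\tag{3.4}$$

Since $A=I+O(\tau)$, the quantity $\mathrm{MSE}_{n-1}$ is comparable to $r^2\,\mathbb E[\operatorname{tr}\Sigma_n+|X_n|_F^2]$.

An *adjoint solution* is a sequence of row vectors $\ell_n=(\mu_n,\eta_n)$, split into observed and unobserved parts, with $\ell_n=\ell_{n+1}\Phi_n$. We use adjoint solutions pathwise, so they need not be adapted. Put $x_n=\ell_nX_n$ and $b_n=\ell_{n+1}AK_n$. Then

$$x_{n+1}=x_n+b_n\Xi_n,\qquad \ell_{n+1}A=(\mu_n+b_n,\ \eta_n),\qquad \mu_n=(\mu_n+b_n-\eta_n\Gamma_n)S_n.\tag{3.5}$$

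By (3.4), if $n'\le n$ and $|\ell_n|=1$, then

$$\operatorname{tr}\Sigma_n\ge\lambda_{\min}(\Sigma_{n'})\,|\ell_{n'}|^2.\tag{3.6}$$

We therefore look for adjoint solutions that grow backward in time. We detect them by increasing indefinite quadratic forms, as in [14].

Under (A2), there is a symmetric matrix $G$ that has a positive eigenvalue and satisfies $L_{22}G+GL_{22}^\top\succeq I$. This is the inertia theorem [15]; one solves a Lyapunov equation on each of the stable and unstable subspaces. Since

$$\eta_n=\eta_{n+1}+\tau(\eta_{n+1}L_{22}+\mu_{n+1}L_{12})+O(\tau^2|\ell_{n+1}|),$$

we obtain

$$\eta_nG\eta_n^\top-\eta_{n+1}G\eta_{n+1}^\top\ge\tau|\eta_{n+1}|^2-C\tau|\mu_{n+1}||\eta_{n+1}|-C\tau^2|\ell_{n+1}|^2.\tag{3.7}$$

For $N\ge J$, let $Q_n\in\mathbb R^{J\times N}$ be $\mathcal F_n$-measurable, with orthonormal rows whose span contains the rows of $X_n$. The following four lemmas concern the linear model and small $\tau$.

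**Lemma 3.4.** *Assume (A1). Whatever the value of $X_n$, we have $\mathbb E[|X_{n+n_1}|_F^2\mid\mathcal F_n]\le C/\tau$. If $N\ge J$, then for all values of the perturbations*

$$|X_{n+n_1}|_F^2\le\frac C\tau\prod_{j=n}^{n+n_1-1}(1+\chi_j),\qquad \chi_j=C\big(|\Xi_jQ_j^\top|_F^2+|\Xi_j\Xi_j^\top-I|_F^2\big).\tag{3.8}$$

By rotational invariance, the $\chi_j$ are i.i.d., and every moment of $N\chi_j$ is bounded uniformly in $N$.

**Lemma 3.5.** *Assume (A1) and fix $M>0$. Almost surely on $\{|X_n|_F^2\le M/\tau\}$, the matrix $\Sigma_j$ is positive definite for all $j>n+J$. For the projected method and direct insertion, no bound on $X_n$ is needed.*

**Lemma 3.6.** *Assume (A2). There are $\epsilon_0,c>0$ with the following property, for each of the three methods. If the unobserved block of $K_j$ has norm at most $\epsilon_0$ for $n'\le j<n$, then some adjoint solution satisfies $|\ell_n|=1$ and $|\ell_{n'}|^2\ge ce^{c\tau(n-n')}$.*

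The last lemma is the main step. It covers ensembles that are large enough to sustain a gain of order one.

**Lemma 3.7.** *Assume (A1) and (A2), and fix $c_1>0$. Put $B=\lceil\tau^{-1/10}\rceil$, and let $n_2$ be the first multiple of $B$ above $2n_1$. There is $c_*>0$ such that the following holds for $c_1/\tau\le N\le c_*\tau^{-3}$.*

*There are decreasing events $E_j\in\mathcal F_{jB}$, with $\mathbb P(E_0)=1$ and $\mathbb P(E_{j+1}\mid\mathcal F_{jB})\ge1-\tau^{10}$ on $E_j$. On $E_j$, we have $|X_n|_F^2\le C/\tau$ for $n_1\le n\le jB$. Moreover, on $E_j$ and for $n_2+B\le n\le jB$, some adjoint solution satisfies*

$$|\ell_n|=1,\qquad|\ell_{n_2}|^2\ge c\tau^2e^{c(n-n_2)/N}.$$

*Proof of Theorem 3.3.* For the projected method and direct insertion, the unobserved block of the gain vanishes. The claim then follows from (3.6) and Lemmas 3.5 and 3.6. For the non-projected method, we distinguish two cases.

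*Case 1: $N\tau\le c_1$, with $c_1$ small.* By Lemma 3.4, there is $M$ such that $|X_{n_1}|_F^2\le M/(2\tau)$ with probability at least $1/2$. We apply Lemma 3.2 with this $M$.

Let $0<\epsilon_1<\epsilon_0^2/2$, and suppose that $\Theta_n\le\epsilon_1$. Stop the process when $\Theta$ first exceeds $\epsilon_0^2/2$. By (3.3) and optional stopping, this happens within $n_1$ steps with conditional probability at most $2(\epsilon_1+CN\tau)/\epsilon_0^2$. The conditional probability that it does not happen and that $\Theta_{n+n_1}>\epsilon_1$ is at most $e^{-c/(N\tau)}+C(N\tau)^2/\epsilon_1$.

Choose $\epsilon_1$, and then $c_1$, so that the sum $q$ of these two bounds satisfies $(1-q)e^{c}>1$, with the constant $c$ of Lemma 3.6. Starting from $\Theta\le\epsilon_1$, the inequality $|\Gamma_jS_j|\le|Z_j|\le\epsilon_0$ then persists for $i$ blocks of length $n_1$ with probability at least $(1-q)^i$.

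It remains to reach the set $\{\Theta\le\epsilon_1\}$. At each step, $\Theta_{j+1}$ is at most the right side of (3.3) with positive conditional probability. For small $c_1$, the fixed point of that affine recursion is below $\epsilon_1/2$. Hence, for some $n'>n_1+J$, the event

$$\{|X_{n_1}|_F^2\le M/(2\tau),\ \ \Theta_{n'}\le\epsilon_1\}$$

has positive probability. By Lemma 3.5, $\lambda_{\min}(\Sigma_{n'})$ has a positive lower bound on a subevent in $\mathcal F_{n'}$ of positive probability. Now (3.6) and Lemma 3.6 give exponential growth of $\mathbb E\operatorname{tr}\Sigma_n$.

*Case 2: $c_1/\tau\le N\le c_*\tau^{-3}$.* By Lemmas 3.5 and 3.7, $\lambda_{\min}(\Sigma_{n_2})$ has a positive lower bound on a subevent of $E_{n_2/B}$ that lies in $\mathcal F_{n_2}$ and has positive probability. By (3.6) and Lemma 3.7, $\mathbb E\operatorname{tr}\Sigma_n$ is at least a positive multiple of $(1-\tau^{10})^{n/B}e^{cn/N}$. Since $1/N\ge\tau^3/c_*$, this grows exponentially. ∎

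The theorem carries over to the nonlinear filter as follows.

**Corollary 3.8.** *Let $u_*$ be an equilibrium of (2.1) whose Jacobian satisfies (A1) and (A2), and let the true trajectory converge to $u_*$. Let $r\to0$ with $\alpha/r\to a\in(0,\infty]$. Keep $m$ and $\tau\le\tau_0(a)$ fixed, and allow arbitrary initial ensembles. Then*

$$r^{-2}\limsup_{n\to\infty}\mathrm{MSE}_n\longrightarrow\infty$$

*in each of the following cases:*

1. *the non-projected method, with $a<\infty$ and $m\le c_*\tau^{-3}$;*
2. *the non-projected method, with $a=\infty$ (for example, fixed $\alpha$) and any $m$;*
3. *the projected method, with any $m$.*

*Proof.* Suppose not. Then there are $C_1<\infty$, a sequence $r_i\to0$ and times $t_i$ such that $\mathrm{MSE}_n\le C_1r_i^2$ and $|u_n-u_*|\le1/i$ for all $n\ge t_i$. The rescaled errors $(v_{t_i}^{(j)}-u_{t_i})/r_i$, $1\le j\le m$, are tight. We pass to a subsequence along which they converge in law.

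In the rescaled variables, the noises are standard Gaussian. The forecast map converges locally uniformly to $A=e^{\tau L}$, where $L$ is the Jacobian at $u_*$. The gain converges locally uniformly to (3.1), to its projected version, or to $H^\top$ if $a=\infty$.

Hence, for each $n$, the rescaled errors at time $t_i+n$ converge in law to those of the corresponding linear filter with $r=1$. By Fatou's lemma, the mean squared error of that filter is at most $C_1$ at all times. This contradicts Theorem 3.3. ∎

The argument is local. It is unchanged if boundedness is enforced by projecting the members onto a ball with $u_*$ in its interior.

### 3.3. Error bound above the cubic size

**Theorem 3.9 (Error bound).** *Consider the linear model under (A1) and (A3), and fix $a>0$. There are $\tau_0,C_*,C>0$ such that, for $\tau\le\tau_0$, $m\ge C_*\tau^{-3}$ and every deterministic initial ensemble with $\widehat P_0$ positive definite,*

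$$\limsup_{n\to\infty}\mathrm{MSE}_n\le Cr^2/\tau.$$

The following deterministic lemma bounds from below the variance that the perturbations supply.

**Lemma 3.10.** *Assume (A1) and (A3). There are an integer $T$ and $c_0>0$ such that the following holds for small $\tau$, $N\ge J$ and $\bar n=Tn_1$. If*

$$|\Xi_nQ_n^\top|_F\le\tau,\qquad|\Xi_n\Xi_n^\top-I|_F\le\tau\qquad(0\le n<\bar n),\tag{3.9}$$

*then every adjoint solution on $[0,\bar n]$ satisfies $\sum_{n<\bar n}|b_n|^2\ge c_0\tau^2|x_0|^2$.*

*Proof of Theorem 3.9.* Put $P_n=X_nX_n^\top$, and let $\lambda_n$ be the least $\lambda\ge360$ with $\Sigma_n\preceq\lambda P_n$. We first show that $\lambda_n$ contracts in mean over $\bar n$ steps.

Write $\Phi=\Phi_{\bar n-1}\cdots\Phi_0$. Let $\mathcal G$ have the blocks $\Phi_{\bar n-1}\cdots\Phi_{j+1}AK_j$, $0\le j<\bar n$. Stack the $\Xi_j$ into a matrix $\Xi$ with $d=N_y\bar n$ rows. By (3.4),

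$$X_{\bar n}=\Phi X_0+\mathcal G\Xi,\qquad\Sigma_{\bar n}\preceq\lambda_0\Phi P_0\Phi^\top+2\mathcal G\mathcal G^\top.\tag{3.10}$$

Write $X_0=P_0^{1/2}Q$, and complete the orthonormal rows of $Q$ to a basis by $Q_\perp$. The matrices $\Xi_\parallel=\Xi Q^\top$ and $\Xi_\perp=\Xi Q_\perp^\top$ are independent and Gaussian. Put $\Lambda=|\Xi_\perp^\dagger|^2$, where $\dagger$ denotes the pseudoinverse. For any $w_1,w_2$, the vector

$$v=Q^\top w_1+Q_\perp^\top\Xi_\perp^\dagger(w_2-\Xi_\parallel w_1)$$

satisfies

$$X_{\bar n}v=\Phi P_0^{1/2}w_1+\mathcal Gw_2,\qquad|v|^2\le|w_1|^2+\Lambda|w_2-\Xi_\parallel w_1|^2.\tag{3.11}$$

In particular, $P_{\bar n}$ is almost surely positive definite, because $\Phi$ is invertible. Since $d+J\le N/2$ for small $\tau$, Lemma A.3 gives

$$\mathbb E\Lambda^2\le C,\qquad\mathbb P(\Lambda>60)\le\tfrac14,\qquad\mathbb E(\Lambda-60)_+\le\tau^2.$$

Let $E$ be the event that (3.9) holds and $\Lambda\le60$. Since $N^{-1/2}\le C\tau^{3/2}$, Markov's inequality with high moments shows that (3.9) fails with probability $o(1)$. Thus $\mathbb P(E)\ge1/2$. On $E$, Lemma 3.10 says that $\mathcal G\mathcal G^\top\succeq c_0\tau^2\Phi P_0\Phi^\top$. Hence $\Phi P_0^{1/2}=\mathcal G\mathcal D$ for some $\mathcal D$ with $|\mathcal D|^2\le(c_0\tau^2)^{-1}$.

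Put $t_0=c_0\tau^2/400$ and $t=t_0\mathbf 1_E$. By (3.10), every $e$ in the image of the unit ball under $\Sigma_{\bar n}^{1/2}$ has the form

$$e=\Phi P_0^{1/2}w'+\mathcal Gw'',\qquad|w'|^2/\lambda_0+|w''|^2/2\le1.$$

Apply (3.11) with $w_1=(1-t)w'$ and $w_2=w''+t\mathcal Dw'$. Since $(1-t)^2+3\Lambda t^2/(c_0\tau^2)\le1-t$, we get $e=X_{\bar n}v$ with

$$|v|^2\le\varrho|w'|^2+3\Lambda|w''|^2,\qquad\varrho=1-t+3\Lambda|\Xi_\parallel|^2.$$

It follows that

$$\lambda_{\bar n}\le\max(\varrho\lambda_0,\,6\Lambda,\,360)\le\varrho\lambda_0+360t_0+6(\Lambda-60)_+.\tag{3.12}$$

We have $\mathbb E|\Xi_\parallel|_F^2=dJ/N\le C/(N\tau)$. Therefore

$$\mathbb E\varrho\le1-t_0/2+C/(N\tau)\le1-t_0/4$$

when $N\tau^3$ is large. The same argument applies conditionally to every block of $\bar n$ steps. Hence $\limsup_j\mathbb E\lambda_{j\bar n}\le C$.

For general $n$, take a multiple $n'$ of $\bar n$ with $\bar n\le n-n'<2\bar n$. The argument above with $t=0$, applied on $[n',n]$, gives

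$$\lambda_n\le(1+3\Lambda|\Xi_\parallel|^2+6\Lambda)\lambda_{n'}.$$

The factor has a bounded second moment given $\mathcal F_{n'}$. By (3.8), $\mathbb E[|X_n|_F^4\mid\mathcal F_{n'}]\le C/\tau^2$. Since $\operatorname{tr}\Sigma_n\le\lambda_n|X_n|_F^2$, the Cauchy–Schwarz inequality yields

$$\mathbb E\big[\operatorname{tr}\Sigma_n+|X_n|_F^2\big]\le C\,\mathbb E\lambda_{n'}/\tau.\qquad∎$$

**Remark 3.11.** The cubic requirement comes from the sampling noise of the perturbations. Suppose instead that they have zero mean and satisfy $\Xi_nQ_n^\top=0$ and $\Xi_n\Xi_n^\top=I$, as in second-order exact sampling [16, 17]. This is possible when $m\ge J+N_y+1$.

Then $P_n$ and $\Sigma_n$ obey the same recursion, and (3.9) always holds. Lemma 3.10 gives $\Phi P_0\Phi^\top\preceq(1+c_0\tau^2)^{-1}P_{\bar n}$ on every block, and $|P_n|\le C/\tau$ for $n\ge n_1$ by (3.8). Hence $\Sigma_n-P_n\to0$. The bound of Theorem 3.9 then holds with an ensemble size independent of $\tau$.

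## 4. Examples

Let $J\ge4$ be even, and let the odd sites be observed. This is the sparse pattern of [1]. Note that (A1) holds whenever $L_{12}$ and $L_{21}$ are invertible.

### 4.1. The uniform state with $F=8$

At $u_*=(F,\dots,F)$, the linearization is

$$\dot\delta^j=F(\delta^{j+1}-\delta^{j-2})-\delta^j.$$

Both $L_{12}$ and $L_{21}$ are $F$ times a permutation matrix, so (A1) holds.

Each of $L$ and $L_{22}$ has the form $-I+8M$ with an integer matrix $M$. The real part of any eigenvalue is thus $-1+4\beta$ with $\beta$ an algebraic integer. It cannot vanish, since $1/4$ is not an algebraic integer.

The eigenvalues of $L_{22}$ are $-1-8\omega$ with $\omega^{J/2}=1$, and some such $\omega$ has real part at most $-1/2$. Thus (A1)–(A3) hold, and Theorems 3.3 and 3.9 and Corollary 3.8 apply. By contrast, the pattern with two of every three sites observed gives $L_{22}=-I$.

### 4.2. An attracting state

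The failure also occurs for an open set of true initial states. Let $h>0$ be small, depending on $J$, and let $F=-1-2h(1+h)$. The state with value $-1-h$ at the odd sites and $h$ at the even sites is an equilibrium. In Fourier variables on the $J/2$ pairs of sites, its Jacobian has the blocks

$$\begin{pmatrix}-1-h\omega&h+(1+2h)\omega\\-(1+h)\bar\omega-(1+2h)&-1+(1+h)\omega\end{pmatrix},\qquad\omega^{J/2}=1.$$

The off-diagonal entries do not vanish, so (A1) holds. The lower right entry equals $h$ for $\omega=1$ and has negative real part otherwise, so (A2) holds.

At $h=0$, an eigenvalue $z-1$ satisfies $z^2+1=\omega(z-1)$. This is impossible if $\operatorname{Re}z\ge1$. Indeed, one of the numbers $|z\pm i|$ then exceeds $|z-1|$, and the other is at least $1$. Hence the equilibrium is asymptotically stable for small $h$, and (A3) holds.

Corollary 3.8 therefore applies throughout its basin of attraction. In this example, a model run started in the basin synchronizes with the truth without any observations, whereas the filter does not attain an $O(r^2)$ error.

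## 5. Conclusions

For linear models under Assumption 2.1 and at a fixed ratio $\alpha/r$, the cross-covariance of the additively inflated PO method can stabilize unobserved components that the projected method cannot. The ensemble size it needs is of order $\tau^{-3}$. Thus, for a fixed ensemble, sufficiently frequent observations make the filter diverge in mean square. For the Lorenz 96 model, this obstructs an extension of the bounds in [1] to the pattern with every other site observed.

The analysis has limitations. Divergence is proved in mean square, not almost surely. Sufficiency is proved only for linear models. The constants are not explicit and depend on $J$ and $\alpha/r$, so the theorems do not decide the outcome of a particular numerical experiment. Along chaotic trajectories, we prove only the collapse in Theorem 3.1.

It remains open whether $m\tau^3$ has a sharp critical value. It is also open which exponent replaces $3$ along trajectories on which the unobserved dynamics is not uniformly hyperbolic.

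## Appendix A. Matrix calculations

**Lemma A.1.** *The function $f(p)=\big(p+(p+a^2)^2\big)/(p+s)^2$ is a strict contraction of $[0,\infty)$. Let $p_*$ be its fixed point, and put $k=1-1/(p_*+s)\in(0,1)$. Then*

$$\theta:=(1-k)\big(1+k-(1-k)p_*\big)=\frac{2(1-k)}{2-k}\in(1-k,1).$$

*Proof.* We have $f(p)=1-(p+s)^{-1}-a^2(p+s)^{-2}$, so $0<f'\le(1+3a^2)/s^3<1$. The fixed point equation reads $p_*=(1-k)^2p_*+k^2$. It gives $p_*=k/(2-k)$, and the formula for $\theta$ follows. ∎

By the spectral theorem, $|f(p)-p_*I|\le(\sup f')\,|p-p_*I|$ for positive semidefinite matrices $p$.

**Lemma A.2.** *Let $(g_n)_{n\in\mathbb Z}$ be a finitely supported sequence of real vectors. Take the bounded solution of*

$$\hat\gamma_{n+1}=\theta\hat\gamma_n+kg_n,\qquad\hat\mu_n=(1-k)(\hat\mu_{n+1}-\hat\gamma_n),\qquad\hat b_n=\hat\mu_{n+1}-\hat\mu_n.\tag{A.1}$$

*Then*

$$\sum_n\big(|\hat b_n|^2+2\hat b_n\cdot g_n\big)=-\sum_j\phi_j\sum_ng_n\cdot g_{n+j},$$

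*where the $\phi_j$ are the Fourier coefficients of $k(1-k)|z-1|^2/|z-\theta|^2$ on $|z|=1$. They are summable, and $\phi_0>0$.*

*Proof.* Put $t=1-k$. The transfer function from $g$ to $\hat b$ is

$$\psi(z)=k(z-1)/\Delta(z),\qquad\Delta(z)=(z-\theta)(z-1/t).$$

Let $w=|z-1|^2$, so that $\operatorname{Re}(z-1)=-w/2$. Using $1-\theta=k/(2-k)$, we find

$$2\operatorname{Re}\big((\bar z-1)\Delta(z)\big)=-w^2-kw/t,\qquad|z-1/t|^2=(w+k^2/t)/t.$$

Therefore

$$|\psi|^2+2\operatorname{Re}\psi=-\frac{kw(w+k^2/t)}{|\Delta|^2}=-\frac{ktw}{|z-\theta|^2}.$$

Parseval's identity completes the proof. ∎

**Lemma A.3** ([18, Proposition 10.4]). *Let $\Omega$ be a standard Gaussian $d\times(d+q)$ matrix with $q\ge4$. For $t\ge1$,*

$$\mathbb P\Big(|\Omega^\dagger|\ge\frac{e\sqrt{d+q}}{q+1}\,t\Big)\le t^{-(q+1)}.$$

In the proof of Theorem 3.9, this gives $\mathbb P(\Lambda\ge30y)\le y^{-N/4}$ for $y\ge1$.

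## Appendix B. Proofs

### Proof of Lemma 3.2

We omit the index $n$ and put $z=|Z|_F$. Since $\mathbb E\,\Xi\Xi^\top=I$ and $I+YY^\top\preceq S^{-1}$, (3.2) gives

$$\mathbb E[|Z^a|_F^2\mid\mathcal F_n]=z^2-2D+\operatorname{tr}\big(\Gamma S(I+YY^\top)S\Gamma^\top\big)\le z^2-D.\tag{B.1}$$

We claim that

$$D+\mathbb E[D_{n+1}\mid\mathcal F_n]\ge cz^2/N-C\tau^2.\tag{B.2}$$

Fix a small $\epsilon>0$. We may assume that $D\le\epsilon^2z^2/N$, since otherwise (B.2) is clear. With conditional probability at least $1/2$, we have both $|\Xi|_F\le C$ and $|Z\Xi^\top|_F\ge cz/\sqrt N$. On this event, $|Y^a|_F\le C$ and $|Z^a-Z|_F\le C\sqrt D$. Moreover,

$$Z^aY^{a\top}=\Gamma S+Z\Xi^\top(I-S)+(Z^a-Z)Y^{a\top}.\tag{B.3}$$

Since $I-S\succeq(1-1/s)I$, the norm of (B.3) is at least $cz/\sqrt N$ for small $\epsilon$.

The forecast changes this matrix by at most

$$C\tau(1+z^2)\le C\tau+C\sqrt{MN\tau}\,z/\sqrt N,$$

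and it keeps $|Y_{n+1}|\le C$. For small $c_1$, it follows that $\sqrt{D_{n+1}}\ge cz/\sqrt N-C\tau$ on this event. This proves (B.2).

For any $\epsilon'\in(0,1)$, Young's inequality gives

$$|Z_{n+1}|_F^2\le(1+\epsilon'/N+C\tau)|Z^a|_F^2+CN\tau^2|Y^a|_F^2/\epsilon'.$$

Also, $\mathbb E[|Y^a|_F^2\mid\mathcal F_n]\le C$. Together with (B.1), this yields

$$\mathbb E[\Theta_{n+1}\mid\mathcal F_n]\le\Theta_n+(\epsilon'/N+C\tau)z^2-\tfrac12\big(D+\mathbb E[D_{n+1}\mid\mathcal F_n]\big)+CN\tau^2/\epsilon'.$$

Insert (B.2), and take $\epsilon'$ and $c_1$ small. ∎

### Proof of Lemma 3.4

Let $\ell=(\mu,\eta)$ be an $\mathcal F_n$-measurable row, and put $x=\ell X$ and $\beta=\ell K$. By (3.1),

$$\beta(sI+YY^\top)=xY^\top+a^2\mu.\tag{B.4}$$

In particular, $|\beta|\le|x|+|\mu|$. Expanding $\ell X^a=x+\beta(\Xi-Y)$ and using (B.4), we obtain

$$|\ell X^a|^2=|x|^2-2s|\beta|^2+2\beta\cdot(a^2\mu+x\Xi^\top)+2|\beta\Xi|^2-|\beta(\Xi+Y)|^2.$$

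The conditional expectation of the right side is at most $|x|^2+a^2|\mu|^2/2$.

Pathwise, we have $|\Xi|^2\le1+a^2/2+2a^{-2}|\Xi\Xi^\top-I|^2$ and $|x\Xi^\top|\le|x|\,|\Xi Q_n^\top|$. Completing the square in $\beta$ gives

$$|\ell X^a|^2\le(1+\chi_n)(|x|^2+C|\mu|^2).$$

Now fix a unit row $\ell$. There are deterministic rows $\ell^j,f^j$ of norm at most $C$ such that

$$\ell^0=0,\qquad\ell^{n_1}=\ell,\qquad\ell^{j+1}A=\ell^j+\tau f^jH.$$

Indeed, take $f^j=\ell A^{n_1}\mathcal O^{-1}(HA^j)^\top$, where $\mathcal O=\tau\sum_{j<n_1}(HA^j)^\top HA^j$. This matrix converges to the observability Gramian on $[0,1]$, which is invertible. Then

$$|\ell^{j+1}X_{n+j+1}|^2\le(1+\tau)|\ell^jX^a_{n+j}|^2+C\tau|Y^a_{n+j}|^2,\qquad|Y_{n+j}^a|\le1+|\Xi_{n+j}|.$$

Iterate this inequality, in expectation or pathwise, and sum over an orthonormal basis of rows $\ell$. ∎

### Proof of Lemma 3.5

By (3.4), $\Sigma_{n+J+1}$ dominates the sum of the contributions from the steps $n+1,\dots,n+J$. The determinant of this sum is a rational function of $\Xi_n,\dots,\Xi_{n+J-1}$. It suffices to find one point at which it is nonzero.

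Since $|K_n|\le C\tau^{-1/2}$, the matrix $HAK_n=I-S_n+O(\sqrt\tau)$ is invertible. We may therefore choose $\Xi_n$ so that $Y_{n+1}=0$. Then $K_{n+1}=k_0H^\top$ with $k_0=1-1/s$, and we can repeat the choice.

At the resulting point, the sum is a multiple of the $J$-step controllability Gramian of $(A-k_0AH^\top H,\ k_0AH^\top)$. This pair differs from $(A,k_0AH^\top)$ by feedback. The latter is controllable, because $L$ is a polynomial in $A$ for small $\tau$.

Positive definiteness persists because every $\Phi_j$ is invertible. For the projected method, $|K_n|\le1$, so no bound on $X_n$ is needed. For direct insertion, the same Gramian with $k_0=1$ is a lower bound at every later time. ∎

### Proof of Lemma 3.6

Take $\mu_n=0$ and a unit row $\eta_n$ with $\eta_nG\eta_n^\top\ge c$. By (3.5), or its analogue for the other two methods,

$$|\mu_j|\le s^{-1}\big(|\mu_{j+1}|+C\tau|\ell_{j+1}|\big)+\epsilon_0|\eta_j|.$$

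Backward induction gives $|\mu_j|\le C(\epsilon_0+\tau)|\eta_j|$. For small $\epsilon_0$, (3.7) shows that $\eta_jG\eta_j^\top$ grows by a factor of at least $1+c\tau$ at each backward step. ∎

### Proof of Lemma 3.7

We take $c_*\le1$ and put

$$\kappa=\tau^{-1/100},\qquad\sigma=(N\tau)^{-1/2},\qquad\varepsilon=\tau+\tau^{1/4}\sigma.$$

Then $\tau\le\sigma\le C$, $N^{-1/2}=\sqrt\tau\,\sigma$ and $\tau/\sigma=(N\tau^3)^{1/2}$.

**Step 1: good blocks.** Consider a block $\mathcal I=[n_0,n_0+B)$, where $B$ divides $n_0$. For $n\in\mathcal I$, put $\Omega_n=\sqrt N\,\Xi_nQ_{n_0}^\top$. Given $\mathcal F_{n_0}$, these are independent standard Gaussian matrices. Call the block *good* if the following three conditions hold.

- For $n\in\mathcal I$, each of $|\Xi_nQ_n^\top|$, $|\Xi_nQ_{n_0}^\top|$ and $|\Xi_n\Xi_n^\top-I|$ is at most $\kappa N^{-1/2}$, and $|(Z_n-Z_{n_0})\Xi_n^\top|\le\kappa N^{-1/2}|Z_n-Z_{n_0}|$.
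- $\sum_{n\in\mathcal I}\chi_n\le B(\mathbb E\chi_0+1/N)$.
- For $0\le j<B$, we have $\big|\sum_{n,\,n+j\in\mathcal I}\Omega_n^\top\Omega_{n+j}-\delta_{j0}BN_yI\big|\le\kappa\sqrt B$.

The centered sums here are martingale sums whose increments have bounded moments, after scaling $\chi_n$ by $N$. By Burkholder's inequality, their $L^q$ norms are $O(\sqrt B)$ for every $q$. Markov's inequality with large $q$ shows that a block is good with conditional probability at least $1-\tau^{10}$.

Let $E_j$ be the event that the first $j$ blocks are good. We work on $E_j$ and at times up to $jB$. Since $N\tau\ge c_1$, (3.8) gives $|X_n|_F^2\le C/\tau$ for $n\ge n_1$. It follows that $|Y_n|\le C$ and $|Z_n\Xi_n^\top|\le C\kappa\sigma$.

**Step 2: the covariances.** Put $p_n=Y_nY_n^\top$ and $W_n=\tau Z_nZ_n^\top=O(1)$. Define $\Gamma_n^a$ and $W_n^a$ in the same way as $\Gamma_n$ and $W_n$, using $X_n^a$. By (3.2),

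$$Y_n^aY_n^{a\top}=f(p_n)+O(\kappa N^{-1/2}),\qquad(\Xi_n-Y_n)Y_n^{a\top}=I-S_n-p_nS_n+O(\kappa N^{-1/2}).$$

Using (B.3), Lemma A.1 and $A=I+\tau L+O(\tau^2)$, we obtain

$$\begin{aligned}
p_{n+1}&=f(p_n)+O(\kappa N^{-1/2}+\tau+\tau|\Gamma_n^a|),\\
\Gamma_n^a&=\Gamma_n\big(\theta I+O(|p_n-p_*I|+\kappa N^{-1/2})\big)+Z_n\Xi_n^\top(I-S_n),\\
\Gamma_{n+1}&=\Gamma_n^a+W_n^aL_{12}^\top+O(\tau+\tau|\Gamma_n^a|),\\
W_n^a&=W_n+O(\tau|\Gamma_n|^2+\tau\kappa\sigma|\Gamma_n|),\qquad W_{n+1}=W_n^a+O(\tau).
\end{aligned}$$

We use these recursions in three stages, each of which takes $O(\log(1/\tau))$ steps.

1. The crude bound $|\Gamma_n^a|\le C\tau^{-1/2}$ and the contraction of $f$ give $p_n=p_*I+o(1)$.
2. Since $\theta<1$, it follows that $|\Gamma_n|+|\Gamma_n^a|\le C(1+\kappa\sigma)$.
3. The first recursion then gives $p_n-p_*I=O(\tau+\kappa\sqrt\tau\,\sigma)$. The same bound holds for $S_n-(1-k)I$.

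Note that $(1+\kappa\sigma)(\tau+\kappa\sqrt\tau\,\sigma)\le C\varepsilon$. With $\widetilde\Gamma_n=\Gamma_n-W_nL_{12}^\top/(1-\theta)$, we conclude that, for $n\ge n_2$,

$$W_{n+1}=W_n+O(\varepsilon),\qquad\widetilde\Gamma_{n+1}=\theta\widetilde\Gamma_n+kZ_n\Xi_n^\top+O(\varepsilon),\qquad\widetilde\Gamma_n=O(\kappa\sigma).\tag{B.5}$$

The last bound follows from the recursion before it, after another $O(\log(1/\tau))$ steps.

**Step 3: the adjoint solution.** Denote the terminal time by $n_f$. Take $\mu_{n_f}=0$ and a unit row $\eta_{n_f}$ with $\eta_{n_f}G\eta_{n_f}^\top\ge c$. By (3.5) and $|S_n|\le1/s$, backward induction gives

$$|\mu_n|\le C(1+\kappa\sigma)|\eta_n|,\qquad|\eta_{n+1}-\eta_n|\le C\tau(1+\kappa\sigma)|\eta_n|.\tag{B.6}$$

Hence (3.5) yields

$$\mu_n=(1-k)(\mu_{n+1}-\eta_n\Gamma_n)+O(\varepsilon|\eta_n|),\qquad b_n=\mu_{n+1}-\mu_n+O(\varepsilon|\eta_n|).$$

Remove the slowly varying part by setting

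$$\tilde\mu_n=\mu_n+\frac{1-k}{k(1-\theta)}\,\eta_nW_nL_{12}^\top.$$

By (B.5) and (B.6),

$$\tilde\mu_n=(1-k)(\tilde\mu_{n+1}-\eta_n\widetilde\Gamma_n)+O(\varepsilon|\eta_n|),\qquad b_n=\tilde\mu_{n+1}-\tilde\mu_n+O(\varepsilon|\eta_n|).\tag{B.7}$$

In particular, $\tilde\mu_n=O(\kappa\sigma|\eta_n|)$ for $n_2\le n\le n_f-B$.

**Step 4: the loss of variance in one block.** Take a block with $n_2\le n_0$ and $n_0+B\le n_f-B$. By homogeneity, assume that $\eta:=\eta_{n_0}$ has norm one. Put

$$w=\eta W_{n_0}\eta^\top\le C,\qquad g_n=\eta Z_{n_0}\Xi_n^\top\ \ (n\in\mathcal I),\qquad g_n=0\ \ (n\notin\mathcal I).$$

Within the block, $|\eta_n-\eta|\le CB\tau\kappa$ and $|Z_n-Z_{n_0}|\le CB\kappa$. Since $B\kappa^2\sqrt\tau\le\tau^{1/4}$, the first condition of a good block gives

$$\eta Z_n\Xi_n^\top=g_n+O(\varepsilon),\qquad x_n\Xi_n^\top=g_n+O(\varepsilon),\qquad g_n=O(\kappa\sigma).$$

The third condition gives, uniformly in $j$,

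$$\sum_ng_n\cdot g_{n+j}=B\sigma^2\big(\delta_{j0}N_yw+o(1)\big).\tag{B.8}$$

Let $\hat\gamma,\hat\mu,\hat b$ solve (A.1) with this sequence $g$. They are $O(\kappa\sigma)$ and decay geometrically away from $\mathcal I$. Their $\ell^2$ norms are at most $C\|g\|_{\ell^2}$. Compare (A.1) with (B.5) forward from $n_0$, and then with (B.7) backward from $n_0+B$. The boundary values are $O(\kappa\sigma)$, so within the block

$$|b_n-\hat b_n|+|\tilde\mu_n-\hat\mu_n|\le Cd_n,\qquad d_n=\varepsilon+\kappa\sigma\big(\theta^{n-n_0}+\theta^{n_0+B-n}\big).$$

Since $\kappa=o(\sqrt B)$, we have

$$\|d\|_{\ell^2(\mathcal I)}\le\sqrt B\,\sigma\big(\sqrt{N\tau^3}+o(1)\big),\qquad\sum_{n\notin\mathcal I}|\hat b_n|^2=o(B\sigma^2).$$

By (3.5),

$$|x_{n+1}|^2-|x_n|^2=|b_n\Xi_n|^2+2b_n\cdot(x_n\Xi_n^\top),\qquad|b_n\Xi_n|^2=(1+o(1))|b_n|^2.$$

Sum over the block, and replace $b$ by $\hat b$ and $x_n\Xi_n^\top$ by $g_n$. By the Cauchy–Schwarz inequality, the error is at most $B\sigma^2\big(C\sqrt{N\tau^3}+o(1)\big)$. Lemma A.2, (B.8) and $\tau\sigma^2=1/N$ then give

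$$\tau|x_{n_0}|^2-\tau|x_{n_0+B}|^2\ge\frac BN\Big(\phi_0N_yw-C\sqrt{N\tau^3}-o(1)\Big).\tag{B.9}$$

**Step 5: an increasing quadratic form.** Since $B\varepsilon=o(1)$, we have $|\eta_nW_n|\le C\sqrt w+o(1)$ in the block. By (B.8) and the comparison with $\hat\mu$, the root mean square of $\tilde\mu_n$ over the block is at most $C\sqrt w+o(1)$. Thus the same bound holds for the average of $|\mu_n|$. Summing (3.7) over the block gives

$$\eta_{n_0}G\eta_{n_0}^\top-\eta_{n_0+B}G\eta_{n_0+B}^\top\ge\tau B\big(\tfrac12-C_2w-o(1)\big)\tag{B.10}$$

for a constant $C_2$. Define

$$\mathcal V_n=\tau|x_n|^2+\delta\sigma^2\,\eta_nG\eta_n^\top,\qquad\delta=\phi_0N_y/C_2.$$

By Step 1 and (B.6), $|\mathcal V_n|\le C|\eta_n|^2$. Add (B.9) to $\delta\sigma^2$ times (B.10). The terms in $w$ cancel. For small $c_*$ and $\tau$, we obtain, after undoing the normalization,

$$\mathcal V_{n_0}-\mathcal V_{n_0+B}\ge\frac{\delta B}{4N}|\eta_{n_0}|^2\ge\frac{cB}N|\mathcal V_{n_0+B}|.$$

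Let $n'$ be the last multiple of $B$ that does not exceed $n_f-B$. By (B.6), $\eta_{n'}=\eta_{n_f}+o(1)$, so $\mathcal V_{n'}\ge c\sigma^2\ge c\tau^2$. Iterating backward to $n_2$ gives

$$|\eta_{n_2}|^2\ge c\,\mathcal V_{n_2}\ge c\tau^2e^{c(n_f-n_2)/N}.\qquad∎$$

### Proof of Lemma 3.10

In this proof, $C$ is independent of $T$, and $C_T$ may depend on $T$. By (3.8) and (3.9), we have $|X_n|_F^2\le C/\tau$ and $|Y_n|\le C$ for $n_1\le n\le\bar n$. Also, $|\Xi_n|\le2$.

Normalize $|\ell_{\bar n}|=1$, and put

$$\beta=\sum_{n<\bar n}|b_n|,\qquad\zeta=\sqrt\tau\,|x_{\bar n}|,\qquad\ell_n^\circ=\ell_{\bar n}A^{\bar n-n}.$$

By (3.5), $|x_n-x_{\bar n}|\le2\beta$ and $|\ell_n-\ell_n^\circ|\le C_T\beta$.

Let $\varphi_n=x_nY_n^\top$. Applying (B.4) to the row $\ell_{n+1}A=\ell_n+b_nH$ gives the identity

$$b_n=\varphi_n+a^2\mu_n.$$

By (3.2) and (3.5), for $n_1\le n<\bar n$,

$$\varphi_{n+1}=\varphi_nS_n+x_n\Xi_n^\top(I-S_n)+b_n\Xi_nY_n^{a\top}+O(\sqrt\tau\,|x_{n+1}|).$$

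Hence $|\varphi_{n+1}|\le|\varphi_n|/s+C(\zeta+\beta)$, while $|\varphi_{n_1}|\le C\tau^{-1/2}(\zeta+\beta)$. On $\mathcal J=[2n_1,\bar n)$, it follows that

$$|\mu_n|\le C(\zeta+\beta).$$

On the other hand, $\zeta\le C|\ell_n|+C\beta$ for every $n\in\mathcal J$. Therefore

$$\max_{\mathcal J}|\ell_n^\circ H^\top|\le C\min_{\mathcal J}|\ell_n^\circ|+C_T\beta.$$

By controllability, applied to stretches of $n_1$ steps, we have $\max_{\mathcal J}|\ell_n^\circ|\le C\max_{\mathcal J}|\ell_n^\circ H^\top|$.

Split $\ell^\circ$ into its stable and unstable parts at the midpoint of $\mathcal J$. By (A3), its norm at one of the endpoints is at least $ce^{cT}$ times its norm at the midpoint. For $T$ large, we can thus absorb the minimum and obtain

$$\tfrac12\le\max_{\mathcal J}|\ell_n^\circ|\le C_T\beta.$$

Consequently,

$$|x_0|\le C\tau^{-1/2}+2\beta\le C_T\tau^{-1/2}\beta.$$

Since $\beta^2\le\bar n\sum_{n<\bar n}|b_n|^2$ and $\bar n\le2T/\tau$, the lemma follows. ∎
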